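\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=3cm]{geometry}
\newenvironment{stat}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\newcommand{\sP}{\mathscr P}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sC}{\mathscr C}
\newcommand{\sA}{\mathscr A}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Block search with carry-over]{On the Limits of Optimality in General Sense
for Block Search with Carry-Over}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the odd-block search of Chen and Huang, one policy locates the maximum of a
unimodal function, at every step, within a factor $2$ of the best accuracy for that
step. We let a deterministic policy choose its own block sizes, using at most
$\kappa n$ tests in the first $n$ steps, where $\kappa\ge1$. A bounded factor is then
possible if and only if $\kappa$ is an integer or $3/2\le\kappa\le2$. For every other
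$\kappa$, each policy loses a factor at least $\exp\{(2\gamma-o(1))\sqrt n\}$ at
infinitely many steps $n$, where $\gamma=\gamma(\kappa)>0$ is explicit and best
possible. See Theorem (1.7).
\end{abstract}
\maketitle

\section{Background and Main Results}

We begin with the search problem and the known results for prescribed block sizes.
A function $f$ on $[0,1]$ is \emph{unimodal} if it increases strictly up to a point
$c_f$ and decreases strictly from there on.

\begin{stat}{(1.1) Definition}
A policy $\sP$ chooses, at the $n$-th step, an integer $k_n\ge0$ and $k_n$ points at
which $f$ is tested. Both choices are deterministic functions of the results of the
earlier steps. Let $c_f(\sP,n)$ be the best point tested in $n$ steps (the leftmost
one in case of a tie). The accuracy at step $n$ is
$$\delta(\sP,n)=\sup_f|c_f-c_f(\sP,n)|,$$
and is taken to be $1$ as long as no test has been made.
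\end{stat}

The sequence $k_1,k_2,\dots$ is called the \emph{schedule}. A finite sequence of
nonnegative integers is a \emph{word}, and its terms are \emph{letters}. As in [4], a
policy is \emph{basic} if at each step the new tests and the retained point cut the
remaining interval into pieces of two alternating lengths. For a word
$w=k_1\cdots k_n$ put $c(w)=c(k_1)\cdots c(k_n)$, where
\[
c(2j-1)=\begin{pmatrix}0&j\\1&j\end{pmatrix},\quad
c(2j)=\begin{pmatrix}1&j\\0&j+1\end{pmatrix},\quad\text{and let}\quad
X(w)=(1,0)\,c(w)\binom12. \tag{1.2}
\]
If $n$ and the block sizes $w$ are prescribed, the best accuracy is $1/X(w)$. This
goes back to Kiefer [8] for single tests, to Avriel and Wilde [1] and Karp and
Miranker [7] for constant blocks, and to Beamer and Wilde [3] for variable blocks.
The form (1.2) is that of Hong [6], as quoted in [4].

The optimal policy depends on $n$. The golden block search [2] does not, and
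Hong [6] constructed its analogue for every schedule with infinitely many odd terms.
A policy is \emph{optimal at infinity} if it is at least as accurate as any given
competitor at all large $n$. It is \emph{optimal in the general sense} if it minimizes
the largest ratio of its accuracy to the best accuracy for the same step.

\begin{stat}{(1.3) Theorem (Chen and Huang [4])}
Let $k_n\equiv2i-1$ with $i\ge2$, and let $\omega>0$ solve $i(\omega+\omega^2)=1$.
The minimum of $\sup_nX(k_1\cdots k_n)\delta(\sP,n)$ over basic policies is
$i^2(2i+3)\omega^3$, which is less than $2$.
\end{stat}

So it costs only a bounded factor not to know the number of steps. The case of
arbitrary $\{k_n\}$ is raised in [4]. Once block sizes may vary, one can also ask the
experimenter to choose them. Suppose that material for $\kappa$ tests arrives at each
step, and that unused material is carried over. We determine when the cost of not
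knowing $n$ remains bounded.

\begin{stat}{(1.4) Definition}
Let $\kappa\ge1$ be real. A schedule has rate $\kappa$ if
$k_1+\dots+k_n\le\kappa n$ for all $n$. A policy has rate $\kappa$ if its schedule
has rate $\kappa$ for every $f$. Let $D_n(\kappa)$ be the infimum of $\delta(\sP,n)$
over these policies, and put
$$R(\sP,n)=\log\frac{\delta(\sP,n)}{D_n(\kappa)},\qquad
\delta_\kappa(\sP)=\sup_{n\ge1}\frac{\delta(\sP,n)}{D_n(\kappa)}.$$
\end{stat}

The points $1,\frac32,2,3,4,5,\dots$ divide $[1,\infty)$ into closed intervals, which
we call \emph{cells}. All cells except $[\frac32,2]$ are called \emph{ordinary}. To
each dividing point $a$ we attach a word of two letters with mean $a$:
\[
w_{2i-1}=(2i-1,2i-1),\qquad w_{2i}=(2i-1,2i+1),\qquad w_{3/2}=(1,2). \tag{1.5}
\]
The matrix $c(w_a)$ is primitive. Let $\mu_a$ be its Perron root and
$\Pi_a=\lim_m\mu_a^{-m}c(w_a)^m$ its Perron projection. For $\kappa$ in a cell
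$[a,b]$ define
\[
\sigma=\frac{\log(\mu_b/\mu_a)}{2(b-a)},\qquad \tau=-\log\tr(\Pi_a\Pi_b),\qquad
\gamma(\kappa)=\sqrt{2\sigma\tau\,\frac{(\kappa-a)(b-\kappa)}{b-a}}. \tag{1.6}
\]

\begin{stat}{(1.7) Theorem}
Let $\kappa\ge1$, and let $\sP$ range over the policies of rate $\kappa$.

i) If $\kappa$ is an integer or $\frac32\le\kappa\le2$, there is a basic policy with
$\delta_\kappa(\sP)<6$.

ii) For every other $\kappa$ we have $\gamma(\kappa)>0$ and
\[
\min_{\sP}\ \limsup_{n\to\infty}\frac{R(\sP,n)}{\sqrt n}=2\gamma(\kappa). \tag{1.8}
\]
In particular, $\delta_\kappa(\sP)=\infty$ for all $\sP$. Moreover, as $N\to\infty$,
\[
\inf_{\sP}\ \max_{1\le n\le N}R(\sP,n)=\gamma(\kappa)\sqrt N+O(\log N). \tag{1.9}
\]
The upper bounds in (1.8) and (1.9) are achieved by basic policies whose schedules do
not depend on $f$.
\end{stat}

The lower bounds cover non-basic policies and adaptive block sizes. By (1.9), a known
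upper bound for the number of steps halves the constant. The graph of $\gamma$ over an
ordinary cell is half an ellipse. Its height is small, for instance
$\gamma(\frac54)\approx0.030$ and $\gamma(\frac52)\approx0.035$, so the obstruction is
an asymptotic one. It rules out optimality at infinity as well.

\begin{stat}{(1.10) Corollary}
Let $\kappa$ be as in ii). For every policy $\sP$ of rate $\kappa$ there is a basic
policy $\sQ$ of rate $\kappa$ such that
$\limsup_n n^{-1/2}\log\big(\delta(\sP,n)/\delta(\sQ,n)\big)\ge2\gamma(\kappa)$.
\end{stat}

One can also dispense with $\kappa$ and compare a policy with the best use of the steps
and tests that it has actually spent. Let $D(n,K)$ be the infimum of $\delta(\sP,n)$
over the policies which make at most $K$ tests in the first $n$ steps.

\begin{stat}{(1.11) Theorem}
Let $k_1,k_2,\dots$ be given positive integers and $K_n=k_1+\dots+k_n$. There is a
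policy with this schedule and with $\sup_n\delta(\sP,n)/D(n,K_n)<\infty$ if and only
if, from some step on, one of the following holds:

a) the schedule is an odd constant;

b) it alternates between two consecutive odd numbers;

c) every second term is $1$ and the remaining terms belong to $\{2,3\}$.
\end{stat}

The allocation of tests to a \emph{known} number of steps is an old subject; see
Beamer and Wilde [3] and Li [9]. We claim no novelty for the exponential order of
$D_n(\kappa)$ or for the efficiency of the words (1.5), though we prove what is needed
about them. The new results are those which concern all steps at once.

Section 2 collects the algebra of the matrices $c(k)$. Section 3 reduces policies to
schedules and explains the idea of the proof. In Section 4 we describe the nearly
optimal words and find the exact cost of passing between the patterns $w_a$ and $w_b$.
The proofs are completed in Section 5.

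\section{Properties of the Matrices $c(k)$}

The matrices act on row vectors by
\[
(p,q)\,c(2j-1)=\big(q,\ j(p+q)\big),\qquad (p,q)\,c(2j)=\big(p,\ q+j(p+q)\big). \tag{2.1}
\]
Let $\sC=\{0\le p\le q\}$ and $\sC'=\{0\le2p\le q\}$. Then $c(k)$ maps the nonnegative
quadrant into $\sC$ if $k\ge1$, and into $\sC'$ if $k\ge3$; also $c(0)=I$. For
nonnegative vectors put
$$\|(p,q)\|=p+q,\qquad \langle(p,q),(p',q')\rangle=pq'+qp'+qq'.$$
Write $\xi\preceq\xi'$ if $\langle\xi,\eta\rangle\le\langle\xi',\eta\rangle$ for all
$\eta\in\sC$. It is enough to check $\eta=(0,1)$ and $\eta=(1,1)$, that is, to compare
$p+q$ and $p+2q$.

\begin{stat}{(2.2) Lemma}
We have $\langle\xi c(k),\eta\rangle=\langle\xi,\eta c(k)\rangle$, and $c(k)$ preserves
$\preceq$. Let $\xi=(s,1-s)$ and $\eta=(t,1-t)$ with $0\le s,t\le\frac12$. Then for
every word $w$,
\[
\tfrac12X(w)\le\langle\xi c(w),\eta\rangle\le2X(w). \tag{2.3}
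\]
The numbers $h_k=\langle\xi c(k),\eta\rangle$ satisfy, with
$\vartheta=(1-2s)(1-2t)\in[0,1]$,
\[
\begin{gathered}
h_{2j-1}=j+(1-s)(1-t)\in[j+\tfrac14,\,j+1],\qquad h_{2j}=j+1-st,\\
h_{2j}-h_{2j-1}=\tfrac12(1-\vartheta),\qquad h_{2j+1}-h_{2j}=\tfrac12(1+\vartheta).
\end{gathered}\tag{2.4}
\]
\end{stat}

\begin{proof}
Formulas (2.4) follow from (2.1). They are symmetric in $s$ and $t$, which by
bilinearity gives the self-adjointness. Since $\sC$ is invariant, the order is
preserved. Finally, $X(w)=\langle(1,0)c(w),(1,1)\rangle$. Now use first
$(1,0)\preceq\xi\preceq2(1,0)$ and then $\frac12(1,1)\preceq\eta\preceq(1,1)$.
\end{proof}

Lemma (2.2) will be used in the following way. If one letter $k$ of $w$ is replaced by
$k'$, then $\langle\xi c(w),\eta\rangle$ is multiplied by $h_{k'}/h_k$ for some
$s,t\in[0,\frac12]$. Indeed, the letters on the left can be applied to $\xi$, and
those on the right, in reverse order, to $\eta$. If $\xi,\eta\in\sC'$ and all letters
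are at least $3$, then $s,t\le\frac13$.

From now on a cell $[a,b]$ is fixed. Let $\ell$ be the affine function on $\mathbb R$
with $\ell(a)=\frac12\log\mu_a$ and $\ell(b)=\frac12\log\mu_b$. Its slope is $\sigma$.
Put
$$E=e^\sigma,\qquad \ell(k_1\cdots k_n)=\sum_{m=1}^n\ell(k_m),\qquad
T(w)=e^{-\ell(w)}c(w).$$
Thus $T(w_a)$ and $T(w_b)$ have Perron root $1$. The positive constants $C$ and
$\varepsilon$ depend only on the cell, and in Section 5 also on $\kappa$. They may
change from line to line.

\begin{stat}{(2.5) Lemma}
i) Let $\nu=(3+\sqrt{17})/2$. The matrices $c(w_{3/2})$ and $c(w_2)$ have the same
eigenvectors. Their left Perron vector is $(1,\nu)$, and
$(1,\nu)c(2)\preceq\frac{17}8(1,\nu)$. On the cells $[1,\frac32]$, $[\frac32,2]$,
$[2,3]$ we have respectively
$$E=1.3603\ldots,\qquad E=(\nu+1)/\nu=1.2807\ldots,\qquad E=1.2791\ldots,$$
and on each of them $e^{\ell(2)}>\frac{17}8$.

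ii) If $[a,b]\subset[2i-1,2i+1]$ with $i\ge2$, then
$1+\frac1{i+1}\le E^2\le1+\frac1{i+1/4}$.

iii) For $i\ge1$, the product of the Perron roots of $c(2i-1)$ and $c(2i+1)$ is less
than $\mu_{2i}$.
\end{stat}

\begin{proof}
i) We have $c(1)c(2)=\left(\begin{smallmatrix}0&2\\1&3\end{smallmatrix}\right)$ and
$c(1)c(3)=c(1)c(2)+I$. Hence $\mu_{3/2}=\nu$ and $\mu_2=\nu+1$. Also
$\mu_1=(3+\sqrt5)/2$ and $\mu_3=4+2\sqrt3$. This gives the values of $E$. The number
$e^{\ell(2)}$ is $2.201\ldots$ on the first cell and $\sqrt{\nu+1}=2.135\ldots$ on the
other two. Passing from $(1,\nu)$ to $(1,\nu)c(2)=(1,1+2\nu)$ multiplies $p+q$ by $2$
and $p+2q$ by $2+1/(1+2\nu)<17/8$.

ii) The word $w_b^m$ is obtained from $w_a^m$ by replacing $m$ letters $2i-1$ with
$2i+1$. By (2.4), each replacement contributes a factor between the two stated bounds.
Take $m$-th roots and let $m\to\infty$.

iii) Put $j=i+1$. The two roots satisfy $\lambda^2=i(\lambda+1)$ and
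$\lambda'^2=j(\lambda'+1)$. The characteristic polynomial of $c(w_{2i})$ is
$z^2-(ij+i+j)z+ij$. At $z=\lambda\lambda'$ it takes the value
$ij(2-\lambda/\lambda'-\lambda'/\lambda)<0$.
\end{proof}

In particular $\sigma>0$ on every cell. We next single out the letters that matter.

\begin{stat}{(2.6) Definition}
The alphabet $\sA$ and the letters $x,y\in\sA$ are given by the following table, in
which $i\ge2$.
$$\begin{array}{c|ccccc}
[a,b]&[1,\frac32]&[\frac32,2]&[2,3]&[2i-1,2i]&[2i,2i+1]\\ \hline
\sA&\{1,2\}&\{1,2,3\}&\{1,2,3\}&\{x,y\}&\{x,y\}\\
x&1&1&3&2i-1&2i+1\\
y&2&3&1&2i+1&2i-1
\end{array}$$
Put $A=T(x)$ and $B=T(y)$. Let $\varphi$ be a positive vector with
$\varphi AB=\varphi$, and let $\psi=\varphi A$.
\end{stat}

The vector $\varphi$ exists because $xy$ or $yx$ is one of the words $w_a,w_b$. On an
ordinary cell the other word is $xx$. Since $\psi=\varphi A$ and $\varphi=\psi B$, both
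vectors lie in $\sC$, and in $\sC'$ if $a\ge3$. The next lemma says that the triangle
with vertices $0,\varphi,\psi$ is invariant up to $\preceq$. Such invariant polytopes
are a standard tool for joint spectral radii; see [5].

\begin{stat}{(2.7) Lemma}
The Perron root of $B$ is less than $1$. For each $k\in\sA$ there is a nonnegative
matrix $M(k)$ such that
$$\varphi T(k)\preceq M_{11}(k)\varphi+M_{12}(k)\psi,\qquad
\psi T(k)\preceq M_{21}(k)\varphi+M_{22}(k)\psi .$$
One can take
$$M(x)=\begin{pmatrix}0&1\\ \beta&\alpha\end{pmatrix},\qquad
M(y)=\begin{pmatrix}\alpha'&\beta'\\1&0\end{pmatrix},\qquad
\alpha,\beta>0,\quad \alpha'+\beta'<1,$$
where $\alpha+\beta=1$ on ordinary cells and $\alpha+\beta<1$ on $[\frac32,2]$. For the
third letter one can take, with some $\theta<1$,
$$M(2)=\begin{pmatrix}\theta&0\\1&0\end{pmatrix}\ \text{on }[\tfrac32,2],\qquad
M(2)=\begin{pmatrix}0&\theta\\0&\theta\end{pmatrix}\ \text{on }[2,3].$$
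\end{stat}

\begin{proof}
On an ordinary cell $A$ has Perron root $1$. The root of $B$ is less than $1$, by
Lemma (2.5) iii) if $a\ge2$, and because $e^{\ell(2)}>2$ if $a=1$. On $[\frac32,2]$
both roots are less than $1$, since
$$e^{\ell(1)}=1.667\ldots>(1+\sqrt5)/2,\qquad e^{\ell(3)}=2.735\ldots>1+\sqrt3 .$$

As $x$ is odd, $A^2=\alpha A+\beta I$ with $\alpha=\tr A>0$ and $\beta=-\det A>0$. The
sum $\alpha+\beta$ equals $1$ or is less than $1$ according as the Perron root does.
Then $\psi A=\varphi A^2=\beta\varphi+\alpha\psi$, which gives $M(x)$. If $y$ is odd,
the same argument applied to $\varphi B=\psi B^2$ gives $M(y)$.

It remains to treat the letter $2$. On the first two cells $\varphi$ is proportional to
$(1,\nu)$ and $\psi T(2)=\varphi$. By Lemma (2.5) i),
$\varphi T(2)\preceq\theta\varphi$ with $\theta<1$. On $[2,3]$ it is $\psi$ that is
proportional to $(1,\nu)$, so $\psi T(2)\preceq\theta\psi$. There $\varphi$ is
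proportional to $(1,\nu)c(1)$, and therefore
$$\varphi T(2)=\frac{E\nu}{\nu+1}\,\varphi T(3)=\frac{E\nu}{\nu+1}\,\psi .$$
The coefficient is less than $1$ by Lemma (2.5) i).
\end{proof}

\begin{stat}{(2.8) Lemma}
On an ordinary cell $\tau>0$. More precisely,
$$1-e^{-\tau}=\frac{\beta\,\det(I-B)}{(1+\beta)(1-\det AB)},\qquad \beta=-\det A .$$
\end{stat}

\begin{proof}
The eigenvalues of $A$ are $1$ and $-\beta$. Those of $AB$ and $BA$ are $1$ and
$\Delta=-\beta\det B$, with $|\Delta|<1$. So one of the two projections is
$\Pi=(A+\beta I)/(1+\beta)$, and the other is $(AB-\Delta I)/(1-\Delta)$ or
$(BA-\Delta I)/(1-\Delta)$. Since $\Pi A=A\Pi=\Pi$, in both cases
$e^{-\tau}=(\tr\Pi B-\Delta)/(1-\Delta)$. Inserting
$\tr\Pi B=(1+\Delta+\beta\tr B)/(1+\beta)$ gives the formula. Finally $\det(I-B)>0$,
because the Perron root of $B$ is less than $1$.
\end{proof}

\section{The Accuracy of a Schedule. The Idea of the Proof}

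The block sizes of a policy may depend on $f$, and the worst $f$ may depend on $n$. We
first show that a single schedule nevertheless bounds the accuracy at all steps.

\begin{stat}{(3.1) Proposition}
For every policy $\sP$ there is a schedule $k_1,k_2,\dots$ such that, for each $n$, the
word $k_1\cdots k_n$ is used by $\sP$ on some unimodal function, and
$\delta(\sP,n)\ge1/X(k_1\cdots k_n)$.
\end{stat}

\begin{proof}
We answer the tests step by step. We keep a finite set of marked points, containing
$0$, $1$ and all tested points. They carry values which increase strictly up to a
marked point $z$ and decrease strictly after it. Let $z^-$ and $z^+$ be the marked
neighbours of $z$, with $z^-=0$ if $z=0$. Put
$$u=\max\{z-z^-,z^+-z\},\qquad v=z^+-z^-.$$
Initially $z=0$ and $z^+=1$. Every point of $(z^-,z^+)$ is the maximizer of a piecewise
linear unimodal function with the given values. A tested point is either $z$ or lies
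outside $(z^-,z^+)$. Hence the accuracy is at least $u$.

Let $(p,q)=(1,0)c(k_1\cdots k_n)$, where the $k_m$ are the block sizes used so far. We
shall maintain
\[ pu+qv\ge1. \tag{3.2} \]
This holds initially. It proves the proposition, since $v\le2u$ and
$p+2q=X(k_1\cdots k_n)$.

Suppose that the next block has size $k\ge1$; for $k=0$ nothing changes. Tests outside
$(z^-,z^+)$ or at $z$ are answered by linear interpolation. Mark further points if
necessary, so that exactly $k$ new points lie in $(z^-,z^+)$. Together with $z$ they cut
this interval into pieces of lengths $g_1,\dots,g_{k+2}$, one of which is $0$ if $z=0$.
Number the pieces in the direction for which $g_{k+2}\le g_1$. Then $u\le v-g_{k+2}$.
With $Z=p+q$ we obtain
$$1\le pu+qv\le G:=Z(g_1+\dots+g_{k+1})+q\,g_{k+2}.$$
The new values can be chosen so that any given one of the $k+1$ dividing points becomes
the best point. Let $(p',q')=(p,q)c(k)$. For $1\le m\le k+1$, let $m^*$ be the odd one
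of $m,m+1$, and put
$$G_m=p'g_{m^*}+q'(g_m+g_{m+1}).$$
If the $m$-th dividing point is chosen, the new left side of (3.2) is at least $G_m$.
So it suffices to write $G$ as a convex combination $\sum\theta_mG_m$.

If $k=2j-1$, then $(p',q')=(q,jZ)$. Take
$$\theta_{2m}=\frac{mq}{j(q+jZ)},\qquad \theta_{2m-1}=\frac1j-\theta_{2m},\qquad
1\le m\le j.$$
If $k=2j$, then $q'=q+jZ$ and $p'+q'=(j+1)Z$. Take
$$\theta_{2m}=\frac{mp}{(j+1)(q+jZ)},\qquad \theta_{2m+1}=\frac1{j+1}-\theta_{2m},\qquad
0\le m\le j.$$
In both cases the weights are nonnegative with sum $1$. Set $\theta_0=\theta_{k+2}=0$.
The coefficient of $g_m$ in the combination is $(\theta_{m-1}+\theta_m)(p'+q')$ for odd
$m$, and $(\theta_{m-1}+\theta_m)q'$ for even $m$. This equals $Z$ for $m\le k+1$ and
$q$ for $m=k+2$, as required.
\end{proof}

In the other direction we use the policy of Hong [6]. We include the short proof.

\begin{stat}{(3.3) Lemma}
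Let $k_1,k_2,\dots$ be positive integers, infinitely many of them odd. The equations
\[
\binom{u_n}{v_n}=c(k_{n+1})\binom{u_{n+1}}{v_{n+1}},\quad n\ge0,\qquad u_0=1, \tag{3.4}
\]
have a nonnegative solution. For any such solution there is a basic policy with this
schedule and with $\delta(\sP,n)\le u_n\le2/X(k_1\cdots k_n)$ for all $n$.
\end{stat}

\begin{proof}
The closed cones $c(k_1\cdots k_n)\mathbb R_+^2$ decrease, so they have a common nonzero
vector. As the matrices are invertible, the recurrence has a nonzero nonnegative
solution. In any such solution, $v_n-u_n$ equals $u_{n+1}$ if $k_{n+1}$ is odd, and
$v_{n+1}-u_{n+1}$ if it is even. Thus $u_n\le v_n$ for all $n$, and the recurrence then
gives $v_n\le2u_n$. It follows that $0<u_n<v_n\le2u_n$. In particular we can normalize
$u_0=1$.

Suppose that after step $n$ the point $c_f$ lies in an interval which the best tested
point cuts into parts of lengths $u_n$ and $v_n-u_n$. Starting from the outer end of the
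first part, cut the interval into $k_{n+1}+2$ pieces whose lengths are alternately
$u_{n+1}$ and $v_{n+1}-u_{n+1}$. By (3.4) the pieces fill the interval, and the last
dividing point is the old best point. Test the other dividing points, and retain the two
pieces next to the new best point. The first step is the same, with the last piece
omitted. Hence $\delta(\sP,n)\le u_n$. Finally, if $(p,q)=(1,0)c(k_1\cdots k_n)$, then
$1=pu_n+qv_n\ge\frac12(p+2q)u_n$.
\end{proof}

We can now explain the proof of Theorem (1.7). By the two results above, the problem is
to keep $X(k_1\cdots k_n)$ close to its largest possible value for all $n$. Let $\kappa$
be interior to an ordinary cell. If $n$ is known, one may first repeat $w_a$, saving
tests, and then repeat $w_b$, spending them. If $n$ is unknown, there are two sources of
loss. Each test still in stock at step $n$ costs a factor $e^\sigma$. Each passage from
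$w_a$ to $w_b$ and back costs a factor $e^\tau$, and this is never recovered. With $J$
passages in $n$ steps, the stock must reach order $n/J$. As in the lot-size problem of
inventory theory, the two losses balance when $J$ has order $\sqrt n$. The main task is
to show that no other letters or patterns give a cheaper passage. On $[\frac32,2]$ the
two projections coincide, and passages are free.

\section{The Cost of a Change of Pattern}

For two words of the same length write $|w-w'|=\sum_m|k_m-k'_m|$.

\begin{stat}{(4.1) Lemma}
Let $\xi,\eta$ be nonzero vectors in $\sC$, and in $\sC'$ if $a\ge3$. For every word $w$
there is a word $w'$ of the same length, with letters in $\sA$, such that
$$\langle\xi T(w),\eta\rangle\le e^{-\varepsilon|w-w'|}\langle\xi T(w'),\eta\rangle .$$
\end{stat}

\begin{proof}
A replacement $k\to k'$ multiplies $\langle\xi T(w),\eta\rangle$ by the \emph{gain}
$E^{k-k'}h_{k'}/h_k$. We reach $\sA$ by finitely many replacements, each with
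$|k-k'|\le2$ and with gain at least a constant greater than $1$. All estimates below come
from (2.4) and Lemma (2.5).

First replace every $0$ by $1$. Here $h_1/h_0\ge3/2>E$.

a) Let $a\le2$, so that $E>1.279$. Replace each even $k\ge4$ by $k-1$; here
$h_k/h_{k-1}\le11/9<E$. Then repeatedly replace odd $k\ge5$ by $k-2$; here
$h_k/h_{k-2}\le13/9<E^2$. If $a=1$, finally replace each $3$ by $1$; here
$h_3/h_1\le9/5<E^2$.

b) Let $a\ge3$ and $\sA=\{2i-1,2i+1\}$, so that $E^2\le13/9$. Replace each $1$ and each
$2$ by $3$; here $h_3/h_1\ge3/2>E^2$ and $h_3/h_2\ge5/4>E$. From now on all letters are
at least $3$. Hence $s,t\le1/3$ and $\vartheta\ge1/9$. For $j\ge2$ we get
$$h_{2j-1}h_{2j+1}-h_{2j}^2=\vartheta h_{2j}-\frac{1-\vartheta^2}4
\ge\frac{26}{81}-\frac14>\frac1{15}.$$
So the product of the gains of $2j\to2j-1$ and $2j\to2j+1$ is at least
$1+1/(15(j+1)^2)$. The first gain is also at least $Ej/(j+1)$. Therefore the larger gain
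exceeds $1$ by an amount independent of $j$. In this way we make all letters odd.
Finally,
$$\frac{h_{2j+1}}{h_{2j-1}}\ge1+\frac1i>E^2\quad(j<i),\qquad
\frac{h_{2j+1}}{h_{2j-1}}\le1+\frac1{i+5/4}<E^2\quad(j>i).$$
So the odd letters can be moved into $\sA$ in steps of $2$.
\end{proof}

Define the \emph{deficiency} of a word by
$$d(w)=\ell(w)-\log\big(X(w)/2\big).$$
A \emph{factor} of a sequence is a string of consecutive letters. On an ordinary cell, a
\emph{run} is a factor of $w_aw_aw_a\cdots$ (an $a$-run) or of $w_bw_bw_b\cdots$ (a
$b$-run). On $[\frac32,2]$, a run is a word in which $1$ alternates with letters from
$\{2,3\}$.

\begin{stat}{(4.2) Proposition}
Every word $w$ has $d(w)\ge0$, and the entries of $T(w)$ are at most $4$. Moreover, $w$
can be cut into at most $C(1+d(w))$ pieces, each a run or a single letter, in such a way
that the sum of these single letters is at most $C(1+d(w))$.
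\end{stat}

\begin{proof}
Let $\eta=\varphi/\|\varphi\|$. Let $\xi$ be that one of $\varphi,\psi$ for which
$\langle\,\cdot\,,\eta\rangle$ is larger, divided by its norm. Take $w'$ from
Lemma (4.1).

On an ordinary cell, call the words $yy$ and $xxy$ \emph{bad}; on $[2,3]$, call the
letter $2$ bad as well. On $[\frac32,2]$, the bad words are $(1,1)$ and the four words of
two letters from $\{2,3\}$. All the matrices $M(k)$ have row sums at most $1$. Their
product along a bad word has both row sums less than $1$; for $xxy$ this holds because
$M(x)^2$ is positive. Choose a maximal family of disjoint bad factors of $w'$, and let
$m$ be their number. By Lemma (2.7) and the choice of $\xi$,
$$\langle\xi T(w'),\eta\rangle\le e^{-\varepsilon m}\langle\xi,\eta\rangle
\le e^{-\varepsilon m}.$$
With (2.3) and Lemma (4.1) this gives $d(w)\ge\varepsilon(m+|w-w'|)\ge0$. The inequality
$X(w)\le2e^{\ell(w)}$ bounds the first row of $T(w)$ by $2$. Since
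$(0,1)\preceq2(1,0)$, the second row is bounded by $4$.

Each of the $m+1$ remaining parts of $w'$ has no bad factor. On $[\frac32,2]$ such a
part is a run. On an ordinary cell it alternates between $x$ and $y$ up to the first
$xx$, and has only letters $x$ afterwards, so it consists of at most two runs. Now cut
out as single letters all positions in the chosen bad factors and all positions where $w$
and $w'$ differ. The number of pieces of $w$ and the sum of its single letters are then
at most $C(1+m+|w-w'|)$.
\end{proof}

We need two facts about runs. Inequalities between matrices are meant entrywise. The
projections are positive matrices of rank one, so there is $\varrho\in(0,1)$ with
\[
(1-C\varrho^m)\Pi_a\le T(w_a)^m\le(1+C\varrho^m)\Pi_a,\qquad m\ge0, \tag{4.3}
\]
and likewise for $b$. Also
\[
\|\xi T(w)\|\ge\varepsilon\|\xi\|\qquad\text{for every run $w$ and every }\xi\ge0. \tag{4.4}
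\]
Indeed, apart from at most one letter at each end, a run is made of pairs whose matrices
$T$ fix one and the same positive column vector, and no $c(k)$ has a zero row.

For a schedule, let $S_n=\kappa n-(k_1+\dots+k_n)$ be the \emph{stock}. In each word
(1.5) the smaller letter comes first. Hence a schedule made of these words has rate
$\kappa$ as soon as $S_n\ge0$ for all even $n$.

\begin{stat}{(4.5) Corollary}
For all $n\ge1$ and $K\ge0$ we have $D(n,K)\ge\frac12e^{-n\ell(K/n)}$. For
$\kappa\in[a,b]$,
$$\tfrac12e^{-n\ell(\kappa)}\le D(n,\kappa n)\le D_n(\kappa)\le Ce^{-n\ell(\kappa)}.$$
\end{stat}

\begin{proof}
The lower bound follows from Proposition (3.1), since $d\ge0$ and $\sigma>0$. For the
upper bound, let $m=\lfloor n/2\rfloor$ and $m'=\lfloor m(\kappa-a)/(b-a)\rfloor$. The
schedule $w_a^{m-m'}w_b^{m'}$, continued by letters $1$, has rate $\kappa$ and
$S_n\le C$. By (4.4), its first $n$ letters have deficiency at most $C$. Apply
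Lemma (3.3).
\end{proof}

The next result shows that the direct passage between the two patterns is the cheapest.

\begin{stat}{(4.6) Proposition}
On an ordinary cell, every word $w$ satisfies
\[
\Pi_aT(w)\Pi_b\le\Pi_a\Pi_b,\qquad \Pi_bT(w)\Pi_a\le\Pi_b\Pi_a. \tag{4.7}
\]
If $w$ has $2j$ disjoint factors which, from left to right, are
$w_b^L,w_a^L,\dots,w_b^L,w_a^L$, then
\[
d(w)\ge j\tau_L-C,\qquad\text{where }\tau_L=\tau-C\varrho^L. \tag{4.8}
\]
\end{stat}

\begin{proof}
Let $\zeta$ be a positive vector with $\zeta A=\zeta$. It lies in $\sC$, and in $\sC'$
if $a\ge3$. By self-adjointness $\langle\psi,\zeta\rangle=\langle\varphi,\zeta\rangle$,
and we normalize this number to be $1$. Lemmas (4.1) and (2.7) give
$$\langle\varphi T(w),\zeta\rangle\le1,\qquad \langle\psi T(w),\zeta\rangle\le1$$
for every $w$. Applying this to the reversed word, we obtain also
$\langle\zeta T(w),\varphi\rangle\le1$ and $\langle\zeta T(w),\psi\rangle\le1$. All four
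numbers equal $1$ for the empty word.

Again by self-adjointness, the Perron projections of $A^2$, $AB$ and $BA$ send $\xi$
respectively to
$$\frac{\langle\xi,\zeta\rangle}{\langle\zeta,\zeta\rangle}\,\zeta,\qquad
\frac{\langle\xi,\psi\rangle}{\langle\varphi,\psi\rangle}\,\varphi,\qquad
\frac{\langle\xi,\varphi\rangle}{\langle\varphi,\psi\rangle}\,\psi .$$
So each left side in (4.7) is the right side multiplied by one of the four numbers. This
proves (4.7).

For (4.8), bound each of the $2j$ factors by (4.3), and remove the words between them by
(4.7). The entries of the two end matrices are at most $4$. As $\Pi_b\Pi_a$ has rank one,
$(\Pi_b\Pi_a)^j=e^{-(j-1)\tau}\Pi_b\Pi_a$ for $j\ge1$. Hence
$e^{-d(w)}\le C(1+C\varrho^L)^{2j}e^{-j\tau}$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem (1.7) i)]
If $\kappa$ is an integer, take a cell with endpoint $\kappa$ and repeat $w_\kappa$.
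Then $S_{2m}=0$. If $\frac32\le\kappa<2$, take the cell $[\frac32,2]$. Append the pair
$(1,3)$ whenever the stock permits it, and the pair $(1,2)$ otherwise. Then
$0\le S_{2m}<1$. In both cases $e^{\sigma S_{2m}}<1.29$.

The matrices $T$ of the pairs used fix a common positive column vector. So (3.4) has a
positive solution with
$$u_{2m}=e^{-\ell(k_1\cdots k_{2m})}<1.29\,e^{-2m\ell(\kappa)}.$$
The first letter of each pair is a number $2i-1$ with $\kappa\le2i$. We have
$u_{2m+1}\le v_{2m+1}=u_{2m}/i$ and
$$e^{2\ell(\kappa)}\le\mu_{2i}\le\tr c(w_{2i})=i^2+3i+1\le5i^2.$$
Hence $u_n\le1.29\sqrt5\,e^{-n\ell(\kappa)}$ for all $n$. By Lemma (3.3) and
Corollary (4.5), $\delta_\kappa(\sP)\le2\cdot1.29\sqrt5<6$.
\end{proof}

For part ii) and its corollary, let $a<\kappa<b$, where $[a,b]$ is an ordinary cell. Put
$$\Lambda=\sigma\,\frac{(\kappa-a)(b-\kappa)}{b-a}.$$
Then $\gamma=\gamma(\kappa)=\sqrt{2\Lambda\tau}$, which is positive by Lemma (2.8). For a
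schedule of rate $\kappa$ define
\[
d_n=d(k_1\cdots k_n),\qquad r_n=\sigma S_n+d_n
=n\ell(\kappa)-\log\big(X(k_1\cdots k_n)/2\big). \tag{5.1}
\]
Both $S_n$ and $d_n$ are nonnegative. By Proposition (3.1) and Corollary (4.5), every
policy of rate $\kappa$ yields a schedule of rate $\kappa$ with $R(\sP,n)\ge r_n-C$ for
all $n$. Conversely, by Lemma (3.3), every schedule of rate $\kappa$ made of the words
$w_a,w_b$ yields a basic policy with $R(\sP,n)\le r_n+C$. So it is enough to estimate
$r_n$. Write $\bar r(n)=\max_{m\le n}r_m$.

\begin{stat}{(5.2) Lemma}
For every schedule of rate $\kappa$ and every $L\ge1$ there are times
$0=t_0<t_1<t_2<\cdots$, possibly ending with a term $\infty$, with the following
property. If $t_J\le n<t_{J+1}$, then $J\tau_L\le r_n+C$ and
\[
\Lambda n\le\sum_{j=0}^J\Big(\bar r\big(\min\{t_{j+1},n\}\big)-j\tau_L\Big)
+CL(1+J+r_n). \tag{5.3}
\]
\end{stat}

\begin{proof}
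Given $t_j$, let $s_j$ be the end of the first occurrence of $w_b^L$ that begins after
step $t_j$. Let $t_{j+1}$ be the end of the first occurrence of $w_a^L$ that begins after
step $s_j$. A time is $\infty$ if there is no such occurrence. By (4.8),
\[
d_m\ge j\tau_L-C\qquad\text{for all }m\ge t_j. \tag{5.4}
\]
This proves the first assertion.

Put $s'_j=\min\{s_j,n\}$ and $t'_{j+1}=\min\{t_{j+1},n\}$. Cut $k_1\cdots k_n$ as in
Proposition (4.2), and cut it also at the times $s'_j$ and $t_j$. The number of pieces and
the sum of the single letters are at most $C(1+J+r_n)$.

An $a$-run of length $m$ raises the stock by $(\kappa-a)m+O(1)$, and a $b$-run of length
$m$ lowers it by $(b-\kappa)m+O(1)$. Between $t_j$ and $s'_j$ every $b$-run has length at
most $2L+1$. The same is true of the $a$-runs between $s'_j$ and $t'_{j+1}$. Therefore
$$S_{s'_j}-S_{t_j}\ge(\kappa-a)(s'_j-t_j)-e_j,\qquad
S_{s'_j}-S_{t'_{j+1}}\ge(b-\kappa)(t'_{j+1}-s'_j)-e_j,$$
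where $e_j\ge0$ and $\sum_{j\le J}e_j\le CL(1+J+r_n)$. Drop the nonnegative numbers
$S_{t_j}$ and $S_{t'_{j+1}}$. Divide the inequalities by $\kappa-a$ and $b-\kappa$
respectively, and add them. We obtain
$$\Lambda(t'_{j+1}-t_j)\le\sigma S_{s'_j}+\sigma e_j .$$
By (5.1) and (5.4), $\sigma S_{s'_j}\le\bar r(t'_{j+1})-j\tau_L+C$. Summation over $j$
gives (5.3).
\end{proof}

\begin{proof}[Proof of Theorem (1.7) ii)]
(I) \emph{The lower bound in (1.8).} Suppose that $r_n\le g\sqrt n+O(1)$ for some finite
$g>0$. Fix $L$ with $\tau_L>0$. Lemma (5.2) gives $J=O(\sqrt n)$, and then
$\Lambda n\le gJ\sqrt n+O(\sqrt n)$. Hence all $t_j$ are finite, and
$$\lambda=\limsup_{j\to\infty}\sqrt{t_j}/j$$
is positive and finite. Taking $n=t_J$ in (5.3), we get
$$\Lambda t_J\le g\sum_{j=1}^J\sqrt{t_j}-\tfrac12\tau_LJ^2+O(J).$$
Divide by $J^2$ and take the upper limit. This gives
$\Lambda\lambda^2\le\frac12(g\lambda-\tau_L)$, and so
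$$g\ge2\Lambda\lambda+\tau_L/\lambda\ge2\sqrt{2\Lambda\tau_L}.$$
Letting $L\to\infty$, we obtain $g\ge2\gamma$.

(II) \emph{The lower bound in (1.9).} Let $N$ be large. We may assume that
$\bar r:=\bar r(N)\le\gamma\sqrt N$. Choose $L=O(\log N)$ with $\tau_L\ge\tau-1/N$, and
take $n=N$ in Lemma (5.2). Then $J=O(\sqrt N)$, and the sum in (5.3) is at most
$\bar r+\bar r^2/(2\tau_L)$. Hence
$$\bar r^2\ge2\Lambda\tau N-O(\sqrt N\log N),$$
that is, $\bar r\ge\gamma\sqrt N-O(\log N)$, uniformly over the schedules.

(III) \emph{The constructions.} A \emph{cycle of height $H$} consists of
$\lceil H/(2\sigma(\kappa-a))\rceil$ copies of $w_a$, followed by as many copies of $w_b$
as the stock permits. A succession of cycles has rate $\kappa$, and its stock is less than
$2(b-\kappa)$ at the end of each cycle. So a cycle of height $H$ has length
$H/\Lambda+O(1)$, and $\sigma S_n\le H+C$ during it. Each of the words $w_a,w_b$ is
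repeated at least $\varepsilon H-C$ times in it.

Let the heights $H_1,H_2,\dots$ be distinct members of $\{m\tau:m\in\mathbb Z,\ m\ge m_0\}$.
If the constant $m_0$ is large enough, the factors $1-C\varrho^m$ in (4.3) that belong to
all the runs are positive, and their product is at least $\frac12$. The matrix $T$ of the
first $j-1$ cycles is therefore at least $\frac12(\Pi_a\Pi_b)^{j-1}$. Applying (4.4) to
the unfinished cycle, we find that
\[
d_n\le j\tau+C,\qquad r_n\le H_j+j\tau+C\qquad\text{during the $j$-th cycle.} \tag{5.5}
\]

For (1.8) take $H_j=(m_0+j)\tau$. During the $j$-th cycle $n=\tau j^2/(2\Lambda)+O(j)$,
so that $j\tau=\gamma\sqrt n+O(1)$. By (5.5), $r_n\le2\gamma\sqrt n+O(1)$.

For (1.9) take $H_j=(m_0+J-j)\tau$ for $1\le j\le J$, and repeat $w_a$ afterwards. The $J$
cycles have total length $\tau J^2/(2\Lambda)+O(J)$. This is at least $N$ for some $J$ with
$J\tau=\gamma\sqrt N+O(1)$. By (5.5), $r_n\le\gamma\sqrt N+O(1)$ for all $n\le N$.
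\end{proof}

\begin{proof}[Proof of Corollary (1.10)]
By (1.8) there are steps $n_1<n_2<\cdots$, increasing as fast as we please, with
$R(\sP,n_j)\ge(2\gamma-1/j)\sqrt{n_j}$. Choose increasing heights in (III) so that the
$j$-th cycle ends between $n_j$ and $n_j+C$. Let $\sQ$ be the resulting basic policy. Its
stock at step $n_j$ is bounded. So (5.5) gives $R(\sQ,n_j)\le j\tau+C=o(\sqrt{n_j})$.
\end{proof}

\begin{proof}[Proof of Theorem (1.11)]
Suppose that a), b) or c) holds. For a suitable cell, all the initial words of some tail
of the schedule are runs. By (4.4), $d(k_1\cdots k_n)$ is bounded. The policy of
Lemma (3.3) then has $\delta(\sP,n)=O(e^{-n\ell(K_n/n)})$, and this is $O(D(n,K_n))$ by
Corollary (4.5).

Conversely, suppose that the ratio is bounded for some policy. By Proposition (3.1),
\[
\inf_n X(k_1\cdots k_n)\,D(n,K_n)>0. \tag{5.6}
\]
We claim that the schedule is bounded. For $n\ge2$, let $w$ be obtained from
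$k_1\cdots k_n$ by moving $\lfloor k_n/2\rfloor$ tests from the last step to the first.
Lemma (3.3), applied to $w$ followed by letters $1$, gives $D(n,K_n)\le2/X(w)$. By (2.4)
we have $k+1\le2h_k\le k+3$. With (2.3) it follows that
$$\frac{X(w)}{X(k_1\cdots k_n)}\ge\frac14\cdot
\frac{k_1+\lfloor k_n/2\rfloor+1}{k_1+3}\cdot\frac{k_n/2+1}{k_n+3}.$$
The left side is bounded by (5.6), and so $k_n$ is bounded.

Hence some cell contains $K_n/n$ for infinitely many $n$. For these $n$, the deficiency
$d(k_1\cdots k_n)$ relative to this cell is bounded, by (5.6) and Corollary (4.5). By
Proposition (4.2), these words can be cut into a bounded number of runs and single letters.
Each factor of length at least $2$ which is not a run must contain a cut. So the schedule
does not have infinitely many disjoint factors of this kind, and all factors of some tail
are runs. Such a tail is of type a), b) or c).
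\end{proof}

\begin{thebibliography}{9}
\bibitem{1} M. Avriel and D. J. Wilde, Optimal search for a maximum with sequences of
simultaneous function evaluations, \emph{Management Sci.} 12 (1966), 722--731.
\bibitem{2} M. Avriel and D. J. Wilde, Golden block search for the maximum of unimodal
functions, \emph{Management Sci.} 14 (1968), 307--319.
\bibitem{3} J. H. Beamer and D. J. Wilde, Minimax optimization of unimodal functions by
variable block search, \emph{Management Sci.} 16 (1970), 529--541.
\bibitem{4} M.-F. Chen and D.-H. Huang, On the optimality in general sense for odd-block
search, \emph{Acta Math. Appl. Sinica} 11 (1995), 389--404; arXiv:1411.5748.
\bibitem{5} N. Guglielmi and V. Protasov, Exact computation of joint spectral
characteristics of linear operators, \emph{Found. Comput. Math.} 13 (2013), 37--97.
\bibitem{6} J. W. Hong, On optimal policies for one-dimensional optimum seeking when the
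number of blocks is not fixed (in Chinese), \emph{Zhongguo Kexue} (1974), no.~2.
\bibitem{7} R. M. Karp and W. L. Miranker, Parallel minimax search for a maximum,
\emph{J. Combin. Theory} 4 (1968), 19--35.
\bibitem{8} J. Kiefer, Sequential minimax search for a maximum,
\emph{Proc. Amer. Math. Soc.} 4 (1953), 502--506.
\bibitem{9} W. Li, \emph{Optimal Sequential Block Search}, Heldermann, Berlin, 1984.
\end{thebibliography}

\end{document}
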